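# When does selection on memory hold a game at its Hopf bifurcation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burridge, Gao and Mao found in simulations that agents with long and short memories, competing for two resources, evolve to the onset of oscillations. We prove a criterion for this self organization in smooth population games, with any number of strategies, in which long memory causes a simple Hopf instability. We assume a large population started near equilibrium, public payoffs, a small switching rate $\epsilon$ and sufficiently slow reproduction. The long memory is of order $\epsilon^{-1}$, and the short one is of order $\epsilon^{-a}$ with $1/2<a<1$. Two explicit numbers, when nonzero, decide the outcome. If both are positive, long memory spreads logistically, stops at the bifurcation, and stays there for a stretched exponential time. Selection then acts as a Nosé–Hoover thermostat, and the fluctuations have a universal Gaussian law. Otherwise long memory either declines or drives the system out of a fixed neighbourhood of the bifurcation. Both self organization and its failure occur in the two urn game.

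---

*Introduction* – A player who averages a long record of payoffs sees through noise, but acts on old information. When many players do so, the delay can destabilize the game. Competition between decision rules has been studied in market models [1] and in the minority game [2]. A recurring suggestion is that such competition carries a system to the edge of instability and keeps it there [3].

Burridge, Gao and Mao [4] gave a particularly simple example. Their agents share the random yields of two urns and reproduce in proportion to payoff. Long memory spreads until it sets off oscillations, which short memory agents exploit, and the authors proposed that the Hopf bifurcation is a self organized state. The same behaviour was seen in rock-scissors-paper [5], and a similar reversal of advantage in the Hawk Dove game [6]. The evidence for self organization is numerical, and we know of no proof for any such game.

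Self tuning to a Hopf point has a separate history in models of hearing [7]. Moreau, Sontag and Arcak [8] prove it for a deterministic oscillator with a prescribed feedback law, and Balakrishnan [9] studies a noisy version by weak noise expansions. Diffusion limits are known for noisy delay equations whose parameters are fixed at the bifurcation [10]. In a game the feedback is not prescribed. It is a second order effect of the payoffs, and even its sign must be found.

In this paper we derive the feedback from the stochastic agent based model, under the separation of time scales (2) below. We prove the proposal of [4] when two computable coefficients are positive, and show that it fails when either is negative. In particular, oscillations need not favour short memory. We also determine the self organized state. Its limiting dynamics is the adaptive Langevin thermostat of molecular simulation [11], whose Gaussian invariant law and ergodic properties are known in that setting [12,13]. Here the share of long memory agents plays the part of the adaptive friction. Our proofs use averaging with corrector terms [14], and need no assumption on whether the bifurcation is supercritical.

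*Model definition* – Each of $n$ agents holds one of $m$ strategies, and $\phi_t$ is the vector of strategy fractions at round $t$. The payoff vector is $\pi_t=U(\phi_t,\xi_t)\ge0$, where the $\xi_t$ are independent and identically distributed and $\phi\cdot U$ is bounded. We write $u(\phi)=\mathbf E\,U(\phi,\xi)$. In the *urn game* $U_i=\omega_i\xi_i/\phi_i$, with $\omega_i>0$ and independent $\xi_i$ uniform on $[0,1]$. An empty urn pays zero.

An agent of type $k\in\{L,S\}$ estimates the payoffs by $\hat u^k_t=(w^k*\pi)_t=\sum_{j\ge0}w^k_j\pi_{t-j}$. The short memory $w^S$ is uniform over $\tau$ rounds. The long memory is $w^L_j=\int_{\epsilon j}^{\epsilon(j+1)}K$, where the forgetting function $K$ is any bounded probability density on $[0,T]$. The share of type $L$ is $p_t$.

In each round every agent independently does at most one of two things. With probability $\epsilon$ it redraws its strategy from $F(\hat u^k_t)$, where

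$$F_i(x)=\frac{e^{2\beta x_i}}{\sum_je^{2\beta x_j}},\qquad\beta>0.\tag{1}$$

With probability $\gamma\,\phi_t\cdot\pi_t$ it is replaced by the offspring of an agent drawn in proportion to payoff. Offspring inherit type and strategy. For two urns these are the switching and birth rates of [4], with the death rate adjusted to keep $n$ fixed.

We let $\epsilon\to0$ with $n\ge\gamma^{-5}$ and

$$\tau=\lfloor\epsilon^{-a}\rfloor,\qquad\gamma=\gamma_0\epsilon^{a'},\qquad\tfrac12<a<1,\quad a'>1,\quad a'\ge3(1-a),\tag{2}$$

where $\gamma_0>0$. Thus $\gamma\ll\epsilon$ and $\gamma=O((\epsilon\tau)^3)$.

Let $\phi^*=F(u^*)$ be an equilibrium, with $u^*=u(\phi^*)$. We assume that near $\phi^*$ the map $U(\cdot,\xi)$ and its first three derivatives are bounded uniformly in $\xi$. We also assume that the covariance $\Sigma$ of $U(\phi^*,\xi)$ is positive definite. Put $D=u'(\phi^*)$ and $J=F'(u^*)$, and let $H$ be the Hessian of $x\mapsto u^*\cdot F(x)$ at $u^*$. On the space $\mathbb T=\{x:\sum_ix_i=0\}$, the characteristic matrix at share $p$ is

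$$\chi(\lambda,p)=\lambda+1-\big(1-p+p\hat K(\lambda)\big)JD,\qquad\hat K(\lambda)=\int_0^Te^{-\lambda x}K(x)\,dx.\tag{3}$$

We suppose that long memory causes a simple Hopf instability.

**(H)** There is $p_c\in(0,1)$ such that $\det\chi$ has no zero with $\operatorname{Re}\lambda\ge0$ when $0\le p<p_c$. At $p_c$ the only such zeros are simple ones at $\pm\mathrm i\Omega\neq0$. The zero at $\mathrm i\Omega$ has $p$-derivative $\lambda'$ with $\alpha:=\operatorname{Re}\lambda'>0$.

Initially $p_0\in(0,p_c)$ is fixed up to rounding, and $\phi_t=\phi_0$ for $t\le0$. We take $|\phi_0-\phi^*|\le\rho_0$, where $\rho_0$ is small but independent of $\epsilon$.

At positive $\epsilon$ the noiseless model has a rest point $\phi_\epsilon$, a threshold $p_\epsilon$ and a frequency $\Omega_\epsilon$. They are constructed below, and differ from $\phi^*,p_c,\Omega$ by $O(\epsilon\tau+\gamma/\epsilon)$.

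*Results (self organization)* – Let $v$ and $\psi^{\mathsf T}$ be right and left null vectors of $\chi(\mathrm i\Omega,p_c)$, with $\psi^{\mathsf T}\partial_\lambda\chi\,v=1$. Write $\hat K_c=\hat K(\mathrm i\Omega)$, $\mathcal J=(D\bar v)^{\mathsf T}JDv$ and $\mathcal H=(D\bar v)^{\mathsf T}HDv$. The two coefficients are

$$b=-\tfrac12\operatorname{tr}(H\Sigma),\qquad Q=2\operatorname{Re}\!\left[\frac{1-\hat K_c}{1+\mathrm i\Omega}\right]\mathcal J+\big(1-|\hat K_c|^2\big)\mathcal H.\tag{4}$$

As the analysis will show, $b/\tau$ is the payoff that short memory loses to sampling noise, and $Q|z|^2$ is what it gains from an oscillation of complex amplitude $z$.

Let $s_t=\gamma t/\tau$, and let $\bar p(s)$ solve $d\bar p/ds=b\bar p(1-\bar p)$ with $\bar p(0)=p_0$. For $b>0$ define $s_c$ by $\bar p(s_c)=p_c$.

**Theorem 1.** *Under the assumptions above, the following hold with probability tending to one.*

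*(i) If $b<0$, then $p_t=\bar p(s_t)+o(1)$ uniformly for bounded $s_t$, so long memory declines.*

*(ii) Suppose $b>0$ and $Q>0$. Fix $s>s_c$ and a sufficiently small $\iota>0$. Uniformly for $t\le\exp(\epsilon^{-\iota})$,*

$$p_t=\min\{\bar p(s_t),p_c\}+o(1),$$

*and $|p_t-p_\epsilon|\le\epsilon^{1-4\iota}\tau$ for all such $t$ with $s_t\ge s$.*

*(iii) Suppose $b>0>Q$. There is $\rho\in(0,1-p_c)$, independent of $\epsilon$, such that $p_t\ge\bar p(s_t)-o(1)$ until the first round at which $p_t\ge p_c+\rho$ or $|\phi_t-\phi^*|\ge\rho$. This round occurs at bounded $s_t$.*

*Results (fluctuations)* – In case (ii) define

$$\sigma^2=|1-p_c+p_c\hat K_c|^2\,\psi^{\mathsf T}J\Sigma J\bar\psi,\qquad\ell=\frac{\sigma^2Q}{2\alpha b}\,\epsilon\tau,\qquad\kappa_\epsilon=\frac{\gamma b\,p_c(1-p_c)}{2\alpha\ell^2\epsilon\tau}.\tag{5}$$

Since $\psi^{\mathsf T}\chi=0$, we have $(1-p_c+p_c\hat K_c)\psi^{\mathsf T}J\ne0$, and so $\sigma^2>0$. By (2), $\kappa_\epsilon$ has a finite limit $\kappa$, which is positive exactly when $a'=3(1-a)$. Consider the thermostat

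$$dZ=\frac{\lambda'}{2\alpha}PZ\,d\theta+dW,\qquad dP=\kappa\,(1-|Z|^2)\,d\theta,\tag{6}$$

where $W$ is complex Brownian motion with $\mathbf E|W_\theta|^2=\theta$. Let $\varrho$ be the law under which $Z$ has density $e^{-|Z|^2}/\pi$ and $P$ is an independent normal variable with mean $-1$ and variance $\kappa$.

**Theorem 2.** *In case (ii), fix $s_c<s'<s''$ and consider the rounds with $s'\le s_t\le s''$. The empirical distribution of*

$$\Big(\sqrt\tau\,(\phi_t-\phi_\epsilon),\ \frac{p_t-p_\epsilon}{\ell}\Big)$$

*converges weakly, in probability, to the law of $\big(2\sqrt{b/Q}\operatorname{Re}(Zv),\,P\big)$ under $\varrho$.*

*Moreover, there is a complex process $Z_t$ such that*

$$\sqrt\tau\,(\phi_t-\phi_\epsilon)=2\sqrt{b/Q}\,\operatorname{Re}\big(Z_te^{\mathrm i\Omega_\epsilon\epsilon t}v\big)+o(1).$$

*Started from a uniformly chosen one of these rounds, and viewed in the time $\theta=2\alpha\ell\epsilon t$, the pair $(Z_t,(p_t-p_\epsilon)/\ell)$ converges in law to the stationary solution of (6) with law $\varrho$.*

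The share is therefore centred a distance $\ell\propto\epsilon\tau$ below threshold. The squared amplitude of the oscillations is exponentially distributed, with a scale $1/\tau$ set by the *short* memory. Neither scale depends on the birth rate.

*Results (urns and other games)* – Put $e_i=\ln\phi^*_i-\sum_j\phi_j^*\ln\phi_j^*$.

**Theorem 3.** *(a) Suppose (H) holds and $x\cdot Dx\le0$ on $\mathbb T$, as in the stable games of [15]. Then $Q>0$ if $\min_ie_i>-2/(1+\Omega^2)$. Also $b>0$ if $\Sigma$ is a multiple of the identity and $\phi^*$ is not uniform.*

*(b) Take the urn game with $K$ uniform on $[0,T]$ and the $\omega_i$ not all equal. Then $b>0$ if $m=2$ or $\beta\min_i\omega_i\ge1$. The eigenvalues $A_1,\dots,A_{m-1}$ of $-JD$ on $\mathbb T$ are positive. For $T(1+A)>\pi^2/2$ define $\vartheta\in(\pi,2\pi)$ and $p(A)$ by*

$$\frac{\vartheta(\vartheta-\sin\vartheta)}{1-\cos\vartheta}=T(1+A),\qquad p(A)=\frac{1+A}{A\,(1-\vartheta^{-1}\sin\vartheta)},\tag{7}$$

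*and otherwise set $p(A)=\infty$. If $\min_ip(A_i)$ is below one and is attained for only one $i$, then (H) holds with this minimum as $p_c$ and with $\Omega=\vartheta/T$.*

*(c) In the setting of (b) with two urns and $p_c<1$, we have $Q>0$ if and only if*

$$\frac1{p_c}\Big(\frac1{1+\Omega^2}+\frac1A\Big)>\frac12\Big(1-\frac2{ATp_c}\Big)(\phi_1^*-\phi_2^*)\ln\frac{\phi_1^*}{\phi_2^*}.\tag{8}$$

*For $(\omega_1,\omega_2)=(2,1)$ and $T=1$, (H) holds with $Q>0$ at $\beta=4$, and with $Q<0$ for all large $\beta$.*

The values $\omega_1/\omega_2=2$, $T=1$ and $\beta=4$ are taken from [4]. Under (2) this game self organizes, but it fails to do so if the agents respond sharply enough to their estimates.

*Analysis (equations of motion)* – Put $\eta=1/\tau$, $h=\epsilon\tau$ and $g=\gamma/\epsilon$. By (2), for small $\epsilon$,

$$\eta h=\epsilon,\qquad\eta\le\sqrt\epsilon,\qquad g\sqrt\eta\le C\sqrt g\,h,\tag{9}$$

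and $\varepsilon_*:=\sqrt h+\sqrt{\eta/h}+\sqrt g$ is at most a positive power of $\epsilon$.

Let $\Lambda=\epsilon^{-\iota}$. The letter $C$ denotes constants independent of $\epsilon$ and $\iota$. We take $\iota$ so small that $\Lambda^C\varepsilon_*\le1/\Lambda$ for each of the finitely many exponents $C$ below. We consider only $t\le e^\Lambda$, stop if $\phi_t$ leaves the region of smoothness, and omit terms of order $e^{-\Lambda/C}$.

Suppose martingale differences $M_j$ have predictable bounds $|M_j|\le\bar M_j\le\epsilon^{-C}$. Then, except with probability $e^{-\Lambda^2/C}$,

$$\Big|\sum M_j\Big|\le C\Lambda\Big(\sum\bar M_j^2\Big)^{1/2}.\tag{10}$$

To see this, apply Markov's inequality to $\exp(\pm x\sum M_j-\frac12x^2\sum\bar M_j^2)$ for dyadic $x\in[e^{-2\Lambda},e^{2\Lambda}]$, and choose the best $x$. We use (10) for at most $e^{C\Lambda}$ sums, and work on the event that it holds for all of them.

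Let $x_t$ list the fractions of the whole population that have type $L$ and hold each strategy. Put $y_t=x_t-p_t\phi_t$, $c_t=p_t(1-p_t)$ and $F^k=F(\hat u^k)$. With $\Delta$ denoting the forward difference, the rules give

$$\Delta\phi=\epsilon\big[pF^L+(1-p)F^S-\phi+g\Gamma(\phi,\pi)\big],\tag{11}$$

$$\Delta y=\epsilon\big[c\,(F^L-F^S)-y+gB_ty\big],\tag{12}$$

$$\Delta p=\gamma\,y\cdot\pi.\tag{13}$$

Here $\Gamma_i=\phi_i(\pi_i-\phi\cdot\pi)$ and $(B_ty)_i=y_i(\pi_i-\phi\cdot\pi)-\phi_i\,y\cdot\pi$. Each equation holds up to $O(\gamma\epsilon)$. This includes the sampling error $C\Lambda n^{-1/2}$ given by (10), and it is absorbed in all remainders below.

*Analysis (equilibrium)* – By (H), $1-JD$ is invertible on $\mathbb T$. The noiseless version of (11) therefore has a rest point $\phi_\epsilon=\phi^*+O(g)$, independent of $p$. In the proofs of Theorems 1 and 2 we evaluate $u^*,D,J,H,\Sigma$ at $\phi_\epsilon$, and put $X=\phi-\phi_\epsilon$.

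For constant $p$, the linearized equation is $\Delta X=\epsilon\mathcal A_pX$, where

$$\mathcal A_pX=-X+JD\,w^p*X+g\Gamma'X,\qquad w^p=pw^L+(1-p)w^S,$$

and $\Gamma'$ is the derivative of $\Gamma(\phi,u(\phi))$ at $\phi_\epsilon$. With $\hat w(\lambda)=\sum_jw_je^{-\epsilon j\lambda}$, its characteristic matrix is

$$\chi_\epsilon=\epsilon^{-1}(e^{\epsilon\lambda}-1)+1-\hat w^p(\lambda)JD-g\Gamma'.$$

On compact sets $\chi_\epsilon=\chi+O(g+h)$. The implicit function theorem gives a unique $p_\epsilon$ near $p_c$ at which the critical zero is purely imaginary, and we call this zero $\mathrm i\Omega_\epsilon$. The threshold, frequency and null vectors change by $O(g+h)$. We keep the names $v,\psi$, and write

$$E_t=e^{\mathrm i\Omega_\epsilon\epsilon t},\qquad N=\lfloor2\pi/(\epsilon\Omega_\epsilon)\rfloor,\qquad\Theta=\epsilon N.$$

A *block* is $N$ consecutive rounds starting at a multiple of $N$.

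Let $G$ solve the linear equation with $G_0=1$ and $G_j=0$ for $j<0$.

**Lemma 1.** *For each $\rho>0$ there is $\nu\in(0,1/4)$ such that, uniformly in $0\le p\le p_c-\rho/2$,*

$$|G_j|+\epsilon^{-1}|\Delta G_j|\le Ce^{-4\nu\epsilon j},\qquad j\ge0.\tag{14}$$

*At $p=p_\epsilon$, a bound of the same form holds for $\tilde G_j=G_j-2\operatorname{Re}(E_{j+1}v\psi^{\mathsf T})$.*

*Proof.* We have $G_j=(2\pi\mathrm i)^{-1}\int e^{\epsilon(j+1)\lambda}\chi_\epsilon^{-1}d\lambda$, along a vertical segment $|\operatorname{Im}\lambda|\le\pi/\epsilon$ to the right of all zeros. In this strip, for $\operatorname{Re}\lambda\ge-1$, the first term of $\chi_\epsilon$ has modulus at least $|\lambda|/C$ and the other terms are bounded. The zeros there are thus bounded, and by Hurwitz's theorem they approach those of $\det\chi$.

For small $\nu$ we may therefore move the contour to $\operatorname{Re}\lambda=-4\nu$, staying uniformly away from zeros. The horizontal sides cancel by periodicity. We cross no pole in the first case, and only $\pm\mathrm i\Omega_\epsilon$ in the second, where the residues are the subtracted term.

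On the new contour $\chi_\epsilon^{-1}$ differs by $O((1+|\lambda|)^{-2})$ from $[\epsilon^{-1}(e^{\epsilon\lambda}-1)+1]^{-1}$, which is the transform of $(1-\epsilon)^j$. This bounds $G_j$ and $\tilde G_j$. The linear equation, which both satisfy for $j\ge0$, then bounds their differences. ∎

We measure sequences by

$$\|f\|_t=\max_{j\le t}e^{-\nu\epsilon(t-j)}|f_j|,\qquad[f]_t=\max_{I\subset(t-N,t]}\Big|\epsilon\sum_{j\in I}f_j\Big|,$$

where $I$ runs over intervals, and we put $r_t=\|X\|_t$. Summation by parts has two consequences. First, multiplying $f$ by a bounded sequence with increments $O(\epsilon)$, such as $p_t$ or $E_t$, increases $[f]_t$ by at most a constant factor. Second, for any kernel obeying (14),

$$\Big|\epsilon\sum_{j<t}G_{t-1-j}f_j\Big|\le C\max_{j<t}e^{-3\nu\epsilon(t-j)}[f]_j.\tag{15}$$

*Analysis (noise)* – Put $d^k=D\,w^k*X$, and let $\mathcal E_t$ denote any bound of the form

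$$\mathcal E_t=Cr_t^3+\Lambda^C\sqrt\epsilon\,(r_t+\sqrt\eta).$$

We write $F''$ for the second derivative at $u^*$, and $F''{:}\Sigma$ for its contraction with $\Sigma$.

**Lemma 2.** *For $k\in\{L,S\}$,*

$$F^k=F(u^*)+J(\hat u^k-u^*)+\tfrac12F''(d^k,d^k)+\mathbf 1_{k=S}\,\tfrac\eta2F''{:}\Sigma+\mathcal R^k,\qquad[\mathcal R^k]_t\le\mathcal E_t.\tag{16}$$

*Proof.* The sequence $\tilde\pi=\pi-u(\phi)$ consists of bounded martingale differences. Put $\zeta^k=w^k*\tilde\pi$, so that $\hat u^k-u^*=d^k+\zeta^k+O(r^2)$. By (10),

$$|\zeta^L|\le C\Lambda\sqrt\epsilon,\qquad|\zeta^S|\le C\Lambda\sqrt\eta,\qquad[\zeta^k]\le C\Lambda\sqrt\epsilon.$$

Expand $F$ to second order, and drop the $O(r^2)$ inside the quadratic term. The error is $O((r+\Lambda\sqrt\eta)^3)$, which is within $\mathcal E$ because $\eta\le\sqrt\epsilon$. The quadratic terms containing $\zeta^L$ are within $\mathcal E$ pointwise.

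Averaging (11) with $w^S$ and using (10) gives $|\Delta d^S|\le C\epsilon(r+\Lambda\sqrt\eta)$. Summation by parts then yields $[d^S\otimes\zeta^S]\le C\Lambda\sqrt\epsilon\,(r+\Lambda\sqrt\eta)$.

It remains to treat $\zeta^S\otimes\zeta^S$. Its equal time part is $\eta\,w^S*(\tilde\pi\otimes\tilde\pi)$. The conditional mean of $\tilde\pi\otimes\tilde\pi$ is $\Sigma+O(|X|)$, so this part differs from $\eta\Sigma$ by at most $C\eta(r+\Lambda\sqrt\epsilon)$ in $[\cdot]$. The remaining part, summed over $I$ and multiplied by $\epsilon$, is

$$\epsilon\sum_j\tilde\pi_j\otimes\Big(\eta^2\sum_{j-\tau<j'<j}n_{jj'}\tilde\pi_{j'}\Big)$$

plus its transpose, with deterministic counts $0\le n_{jj'}\le\tau$. By (10) the bracket is $O(\Lambda\sqrt\eta)$. It is also predictable, so a second use of (10) bounds the whole by $C\Lambda^2\sqrt{\epsilon\eta}$. ∎

Let $\xi^*_t=U(\phi_\epsilon,\xi_t)-u^*$. Then $\tilde\pi_t-\xi^*_t$ and $\Gamma(\phi_t,\tilde\pi_t)-\Gamma(\phi_\epsilon,\xi_t^*)$ are martingale differences bounded by $C|X_t|$. For any constant $p'\in[0,1]$, equations (10), (11) and (16) give $\Delta X=\epsilon(\mathcal A_{p'}X+f)$, with

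$$f_t=(p_t-p')J(d^L_t-d^S_t)+\mathcal N_t+\mathcal Q_t+\mathcal R_t,\qquad[\mathcal R]_t\le\mathcal E_t.\tag{17}$$

The noise term is $\mathcal N_t=J(w^{p_t}*\xi^*)_t+g\Gamma(\phi_\epsilon,\xi_t^*)$. The term $\mathcal Q_t$ is a quadratic form of size $O(r_t^2)$ in the values of $X$ over the last memory length, plus a constant of order $\eta$. Its coefficients depend on time only through $p_t$, and do so affinely. In particular

$$[f]_t\le C\big(|p_t-p'|+g+r_t\big)r_t+\Lambda^C\sqrt\epsilon.\tag{18}$$

We have $X_t=\epsilon\sum_{j<t}G_{t-1-j}f_j$, where the initial history is represented by a forcing on $O(1/\epsilon)$ negative rounds with $[f]\le C|X_0|$.

Lemma 2 also gives $[F^L-F^S-J(d^L-d^S)]\le Cr^2+\Lambda^C\sqrt\epsilon$. Solve (12) with the kernel $(1-\epsilon)^j$, apply (15), and absorb the term $Cg\|y\|_t$ into the left side. For $t\ge\Lambda/\epsilon$ we obtain $\|y\|_t\le Cr_t+\Lambda^C\sqrt\epsilon$, and then

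$$y_t=c_t\,\epsilon\sum_{j<t}(1-\epsilon)^{t-1-j}J(d^L_j-d^S_j)+O\big((g+r_t)r_t+\Lambda^C\sqrt\epsilon\big).\tag{19}$$

*Analysis (selection)* – The right side of (13) is of first order in the fluctuations. Because both memories have total weight one, its first order part is an exact difference and can be removed.

**Lemma 3.** *For $t\ge2\Lambda/\epsilon$ there is a predictable $\hat p_t=p_t+O\big(g(r_t+\Lambda^C\sqrt\epsilon)\big)$ such that*

$$\frac{\Delta\hat p}\gamma=c\,b\eta+y\cdot DX+\frac c2\big(d^L\cdot Hd^L-d^S\cdot Hd^S\big)+\mathcal R',\qquad[\mathcal R']\le\mathcal E+Cg(r^2+\eta).\tag{20}$$

*Proof.* Write $\simeq$ for equality up to a remainder of the stated size. By (10) and the bound on $\|y\|$, we have $y\cdot\pi\simeq y\cdot u^*+y\cdot DX$.

Let $B$ be the value of $B_t$ at $(\phi_\epsilon,u^*)$. By (10), $[(B_t-B)y]\le C\|y\|(r+\Lambda\sqrt\epsilon)$. Put $\tilde u=(1-gB^{\mathsf T})^{-1}u^*=u^*+O(g)$. Equation (12) gives

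$$y\cdot u^*=\tilde u\cdot(1-gB)y\simeq\tilde u\cdot\big(c\,(F^L-F^S)-\epsilon^{-1}\Delta y\big).$$

Now define

$$Y_t=\epsilon\sum_{j\ge0}\Big(\sum_{j'\le j}(w^L_{j'}-w^S_{j'})\Big)(\pi_{t-1-j}-u^*).$$

The inner sums are bounded and vanish for $j\ge T/\epsilon$, so $|Y_t|\le C(r_t+\Lambda\sqrt\epsilon)$. Also $\Delta Y=\epsilon(\hat u^L-\hat u^S)$ exactly.

Set $\hat p=p+g\,\tilde u\cdot(y-cJY)$ and insert (16). The terms in $\Delta y$ and $\Delta Y$ cancel from $\Delta\hat p/\gamma$. The variation of $c$ leaves $O(g|y||Y|+\epsilon)\simeq0$. Finally $u^*\cdot F''=H$ and $-\frac12\operatorname{tr}(H\Sigma)=b+O(g)$, which gives (20). ∎

We can now describe the approach to the threshold. Fix $0<\rho<p_c-p_0$ and consider the rounds before $p$ exceeds $p_c-\rho/2$. At round $t$ choose $p'=p_t$, which is allowed because (18) holds pathwise for every $p'$. Since $|p_j-p_t|\le Cg\epsilon(t-j)$, the bounds (14), (15) and (18) give

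$$|X_t|\le Ce^{-\nu\epsilon t}|X_0|+\Lambda^C\sqrt\epsilon+C(g+r_{t-1})r_{t-1}.$$

If $\rho_0$ is small, induction bounds $r_t$ by twice the sum of the first two terms. Thus $r_t\le\Lambda^C\sqrt\epsilon$ for $t\ge\Lambda/\epsilon$.

By (20), each block after round $2\Lambda/\epsilon$ changes $\hat p$ by $g\Theta\eta\,(bc_t+o(1))$, while $s_t$ changes by $g\Theta\eta$. Before that round $p$ moves by only $O(g\Lambda)$. Gronwall's inequality gives $p_t=\bar p(s_t)+o(1)$ for bounded $s_t$, until $p$ reaches $p_c-\rho/2$. This proves Theorem 1(i), and the first stage of (ii) and (iii).

*Analysis (instability)* – Near the threshold we take $p'=p_\epsilon$ and use the value of $\nu$ belonging to $\tilde G$, which does not depend on $\rho$. Put

$$q_t=p_t-p_\epsilon,\qquad z_t=\epsilon\sum_{j<t}\bar E_j\,\psi^{\mathsf T}f_j.$$

Then $X_t=2\operatorname{Re}(z_tE_tv)+\epsilon\sum_{j<t}\tilde G_{t-1-j}f_j$.

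Consider a block starting at $t\ge3\Lambda/\epsilon$, and abbreviate $z=z_t$ and $q=q_t$. Let

$$\mu=g+h+\max_{t-\Lambda/\epsilon\le j\le t+N}\big(|q_j|+r_j\big).$$

**Lemma 4.** *If $\rho$ is small enough and $\mu\le4\rho$, then $r_{t+N}\le C|z|+\Lambda^C\sqrt\epsilon$ and $|z|\le Cr_{t+N}+\Lambda^C\sqrt\epsilon$. Moreover*

$$\hat p_{t+N}-\hat p_t=g\Theta c_t\Big\{b\eta-Q|z|^2+O\big(\mu|z|^2+g\eta+\Lambda^C\sqrt\epsilon\,(|z|+\sqrt\eta)\big)\Big\}.\tag{21}$$

*Suppose also that $r_j\le\Lambda^5\sqrt\eta$ on the rounds defining $\mu$. Then, for a predictable $\hat z_t=z_t+O(\Lambda\sqrt\epsilon)$,*

$$\hat z_{t+N}-\hat z_t=\Theta\lambda'qz+\epsilon\sum_{j=t}^{t+N-1}\bar E_j\Xi_j+O\big(q^2|z|+\Lambda^C\varepsilon_*\sqrt\eta\,(h+|q|)\big).\tag{22}$$

*Here $\Xi_j$ is a bounded centred function of $\xi_j$, with $\mathbf E|\Xi_j|^2=\sigma^2+O(g+h)$.*

*Proof.* Write $r=r_{t+N}$. By (18), $e^{-\nu\epsilon(t+N-j)}[f]_j\le C\mu r+\Lambda^C\sqrt\epsilon$ for all $j\le t+N$, rounds before $t-\Lambda/\epsilon$ having negligible weight. This bounds the convolution with $\tilde G$ by (15). It also bounds $z_j-z$, by a geometric sum over blocks. Hence

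$$\|X-2\operatorname{Re}(zEv)\|_{t+N}\le C\mu r+\Lambda^C\sqrt\epsilon.\tag{23}$$

Since $\|2\operatorname{Re}(zEv)\|_{t+N}$ is comparable to $|z|$, the first two claims follow. The same argument works with any round of the block in place of $t+N$.

By (19) and (23), the following hold on the block up to errors of the size in (23):

$$DX_j\approx d^S_j\approx2\operatorname{Re}(zE_jDv),\qquad d^L_j\approx2\operatorname{Re}(zE_j\hat K_cDv),$$

$$y_j\approx2c_t\operatorname{Re}\Big(zE_j\,\frac{\hat K_c-1}{1+\mathrm i\Omega}\,JDv\Big).$$

Insert these in (20). Over a block, $\epsilon\sum_jE_j^{\,l}=O(\epsilon)$ for $l=\pm1,\pm2,\pm3$. Only the terms in $|z|^2$ survive, and by (4) they average to $-c_tQ|z|^2$. This is (21).

Under the further hypothesis, $p$ has total variation at most $\Lambda^Cg\sqrt\eta$ on the block. The error in (23) is at most $C|q||z|+\Lambda^C(g\sqrt\eta+\sqrt\epsilon)$. Multiply (17) by $\epsilon\bar E_j\psi^{\mathsf T}$ and sum over the block. Replace $X$ by $2\operatorname{Re}(zEv)$, freeze $p_j$ at $p_t$, and in $\mathcal N$ replace it by $p_\epsilon$. These replacements and the remainder $\mathcal R$ cost at most

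$$Cq^2|z|+\Lambda^C\big(|q|(g\sqrt\eta+\sqrt\epsilon)+g\eta+\sqrt{\epsilon\eta}\big),$$

which by (9) is within the error in (22).

The first term of (17) now gives $\Theta\lambda'qz$ within that error, because $\lambda'=(\hat K_c-1)\psi^{\mathsf T}JDv+O(g+h)$. The term $\mathcal Q$ contains only the frequencies $0$ and $\pm2\Omega_\epsilon$, so it contributes $O(\Lambda^C\epsilon\eta)$.

To treat $\mathcal N$, write $w=w^{p_\epsilon}$ and add to $z_t$ the noise which is stored in memory but has not yet acted:

$$\hat z_t=z_t+\epsilon\sum_{j<t\le j+l}w_l\,\bar E_{j+l}\,\psi^{\mathsf T}J\xi^*_j.$$

The added term is $O(\Lambda\sqrt\epsilon)$ by (10). Regrouping by the round in which the noise was drawn gives (22), with $\Xi_j=\psi^{\mathsf T}\big(\hat w(\mathrm i\Omega_\epsilon)J\xi_j^*+g\Gamma(\phi_\epsilon,\xi_j^*)\big)$. ∎

*Proof of Theorem 1(iii).* Choose $\rho$ so small that the term $O(\mu|z|^2)$ in (21) is at most $|Q||z|^2/2$. Then choose $\rho_0$ so small that $|\phi_t-\phi^*|<\rho$ during the first stage. Since $Q<0$, the braces in (21) are at least

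$$b\eta-Cg\eta-\Lambda^C\sqrt{\epsilon\eta}=b\eta\,(1-o(1)).$$

Thus $\hat p$ increases at least at the logistic rate. In particular $p$ stays above $p_c-\rho$, so Lemma 4 applies until the stated exit. As $\bar p(s)\to1$, the exit occurs at bounded $s_t$. ∎

*Analysis (coexistence)* – Now let $b,Q>0$. At the start of each block define

$$Z=\hat z\sqrt{Q/(b\eta)},\qquad R=|Z|^2,\qquad P=(\hat p-p_\epsilon)/\ell.$$

One block lasts $\delta=2\alpha\ell\Theta$ in the time $\theta$, and $\delta$ is of order $h$. We begin at the last complete block of the first stage, where Lemma 4 gives $R\le\Lambda^Ch\le1/\Lambda$. We continue as long as $|Z|\le\Lambda^4$ and $|q|\le\rho$.

Under these conditions the hypotheses of Lemma 4 persist. Indeed $r$ can rise by only $O(\epsilon)$ in one round, so the first bound of the lemma, applied round by round, keeps $r\le\Lambda^5\sqrt\eta$. Writing $Z^+,P^+,R^+$ for the values one block later, (21) and (22) become

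$$Z^+-Z=\delta\frac{\lambda'}{2\alpha}PZ+\Delta W+O\big(\delta\ell P^2|Z|+\delta\Lambda^C\varepsilon_*(1+|P|)\big),\tag{24}$$

$$P^+-P=\delta\kappa_\epsilon\,\frac{c_t}{p_c(1-p_c)}\Big\{1-R+O\big(\ell|P|R+\Lambda^C\varepsilon_*\big)\Big\}.\tag{25}$$

Here $\Delta W$ is independent of the past. It is a sum of $N$ independent centred terms bounded by $C\sqrt{\delta\epsilon}$, and

$$\mathbf E|\Delta W|^2=\delta\,(1+O(g+h)),\qquad\mathbf E(\Delta W)^2=O(\delta\epsilon).$$

By (10), $|\Delta W|\le C\Lambda\sqrt\delta$.

**Lemma 5.** *Let $\frac12\le P_*\le\Lambda^3$. On a run of blocks with $P\le-P_*$, the value of $R$ exceeds its initial value by at most $C\Lambda^2/P_*$.*

*Proof.* Square (24), using $\ell|P|\le2\rho$ with $\rho$ small, and $1/\Lambda\le\Lambda^2/P_*$. For some constant $C_1$ this gives

$$R^+-R\le-\tfrac12\delta|P|\,\big(R-C_1\Lambda^2/P_*\big)+2\operatorname{Re}(\bar Z\Delta W).$$

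While $R\ge2C_1\Lambda^2/P_*$, the first term is at most $-\delta P_*R/4$. By (10), the second term sums to at most

$$C\Lambda\Big(\delta\sum R\Big)^{1/2}\le\tfrac14P_*\,\delta\sum R+C\Lambda^2/P_*.$$

An excursion above this level therefore gains at most $C\Lambda^2/P_*$. The single step which starts the excursion obeys the same bound. ∎

Taking $P_*=\Lambda^3$, we find $R\le C/\Lambda$ until $P$ reaches $-\Lambda^3$. By (25), $\hat p$ keeps growing at the logistic rate, with relative error $o(1)$. It arrives at $P=-\Lambda^3+o(1)$ when $s_t=s_c+o(1)$.

From then on we work in the window $|Z|,|P|\le\Lambda^4$. There (24) and (25) are an Euler scheme for (6), with $\kappa_\epsilon$ in place of $\kappa$. The errors per step are $O(\delta\Lambda^C\varepsilon_*)$ and $O(\delta\kappa_\epsilon\Lambda^C\varepsilon_*)$ respectively. Let $\mathcal L$ be the generator of this diffusion. On functions of $R$ and $P$,

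$$\mathcal L=R\,\partial_R^2+(1+PR)\,\partial_R+\kappa_\epsilon(1-R)\,\partial_P.$$

Let $V(Z,P)$ have its first three derivatives bounded by $\Lambda^C$ in the region visited. Over any run of blocks of total duration $\theta$,

$$V_{\rm end}-V_{\rm start}=\delta\sum\mathcal LV+O\Big(\Lambda\big(\delta\textstyle\sum|\nabla_ZV|^2\big)^{1/2}+\dfrac{1+\theta}\Lambda\Big).\tag{26}$$

To prove this, expand each step to second order. The term linear in $\Delta W$ is bounded by (10). The centred quadratic term is also a sum of martingale differences, one per round, with predictable bounds $\Lambda^C\delta\sqrt\epsilon$. It contributes at most $\Lambda^C\sqrt{\delta\theta}$. All other errors are $O(\delta\Lambda^C\varepsilon_*)$ per block.

*Proof of Theorem 1(ii).* It suffices to show that $|Z|,|P|\le C\Lambda^3$ up to round $e^\Lambda$. Indeed, within a block $|p_j-\hat p_t|\le\Lambda^Cg\sqrt\eta=o(\ell)$ by (9).

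Suppose first that $\kappa>0$. Put $P^\sharp=\ln(1+e^P)$ and $x=P^\sharp R$, and take

$$V=R+\frac{(P+3+2\kappa_\epsilon)^2}{2\kappa_\epsilon}-2\ln(1+x).$$

Outside a fixed compact set, $V$ is comparable to $R+P^2$. Direct calculation gives

$$\mathcal L\ln(1+x)=\frac{Px}{1+x}+\frac{P^\sharp}{(1+x)^2}+\kappa_\epsilon(1-R)\,\frac{\partial_PP^\sharp}{P^\sharp}\,\frac x{1+x}.$$

For $P\ge0$ the first two terms total at least $3P/4$, because $P^\sharp\ge P$ and $\frac x{1+x}+\frac1{(1+x)^2}\ge\frac34$. For $P<0$ they total at least $-|P|e^PR\ge-R$. The last term is at least $-\kappa_\epsilon R$, because $0\le\partial_PP^\sharp\le P^\sharp$.

Applied to the first two terms of $V$, the generator gives $4+2\kappa_\epsilon+P-(3+2\kappa_\epsilon)R$. Therefore

$$\mathcal LV\le4+2\kappa_\epsilon-\tfrac12|P|-R.$$

Also $|\nabla_ZV|^2=4R\,\big(1-2P^\sharp/(1+x)\big)^2\le C(1+R+|P|)$. Hence (26) yields

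$$V_{\rm end}-V_{\rm start}\le\delta\sum\big(C-\tfrac14|P|-\tfrac12R\big)+C\Lambda^2.\tag{27}$$

The summand is negative outside a fixed compact set. Apply (27) from the last visit to that set, or from entry to the window, where $V\le C\Lambda^6$. We obtain $V\le C\Lambda^6$ throughout, as required.

Suppose next that $\kappa=0$. Then $\kappa_\epsilon$ is at most a positive power of $\epsilon$, and we reduce $\iota$ so that $\Lambda^C\kappa_\epsilon\le1/\Lambda$. While $-2\Lambda^3\le P\le-\frac12$, Lemma 5 gives $R\le C\Lambda^2$. In this region $\mathcal L(R/P)=R+1/P+O(1/\Lambda)$. Use (26) with $V=R/P$ to eliminate $\sum R$ from the sum of (25). Since $\Lambda^C\sqrt\theta\le\theta/\Lambda+\Lambda^{2C+1}$, the result is

$$P_{\rm end}-P_{\rm start}=\kappa_\epsilon\,\delta\sum\Big(1+\frac1P+O(\Lambda^{-1})\Big)+O(\Lambda^{-1}).$$

The summand exceeds $1/\Lambda$ when $P<-1-C/\Lambda$, and is negative when $P>-1+C/\Lambda$. Thus $P$ never leaves $[-2\Lambda^3,-\frac12]$, and $P=-1+O(1/\Lambda)$ after a time $\theta\le\Lambda^C/\kappa_\epsilon$. This takes time $o(1)$ on the scale $s$, because $ds/d\theta$ is of order $\kappa_\epsilon h$. ∎

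*Proof of Theorem 2.* The interval $s'\le s_t\le s''$ has duration $\theta\ge1/(Ch)\gg\Lambda^C$. The average of $R+|P|$ over its blocks is bounded. For $\kappa>0$ this follows from (27). For $\kappa=0$ it follows from $P=-1+o(1)$ and (26) with $V=R$, since $\mathcal LR\le1-R/2$. The empirical measures of $(Z,P)$ are therefore tight.

Apply (26) to a countable dense family of smooth, compactly supported $V$. Every limit measure integrates $\mathcal LV$ to zero, with $\kappa$ in place of $\kappa_\epsilon$. By Echeverría's theorem [14, Theorem 4.9.17], a probability measure with this property is invariant whenever the martingale problem is well posed. That is the case for (6), whose coefficients are smooth and which cannot explode, since $P$ grows at most linearly.

If $\kappa=0$, the limit is supported on $P=-1$. There $Z$ is an Ornstein–Uhlenbeck process, and the unique invariant law is $\varrho$.

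Now let $\kappa>0$. Taking the bracket of the drift twice with $\partial/\partial\operatorname{Re}Z$ gives $-2\kappa\,\partial_P$. Hörmander's condition holds, so the process is strong Feller. We can steer $Z$ freely, and move $P$ either way by holding $|Z|$ below or above one. By the support theorem, every invariant measure has full support. Distinct ergodic measures of a strong Feller process have disjoint supports [16, Theorem 3.16], so there is at most one invariant measure.

This measure is $\varrho$, as in [11,12]. To check it, split the generator into three parts:

- the Ornstein–Uhlenbeck generator with drift $-Z/2$;
- a rotation of $Z$ at a speed depending on $P$;
- the vector field $\big(\frac12(P+1)Z,\ \kappa(1-R)\big)$.

The first two preserve $\varrho$. For the third, the divergence of the field times the density is $(P+1)(1-R)\varrho-(1-R)(P+1)\varrho=0$.

Extend $Z$ to be constant on blocks. By (23), $\sqrt\tau X_j=2\sqrt{b/Q}\operatorname{Re}(ZE_jv)+o(1)$. In each block $E_j$ travels once round the unit circle, and $\varrho$ is invariant under rotations of $Z$. This proves the claim about empirical distributions.

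At a uniformly chosen block, the law of $(Z,P)$ tends to $\varrho$. The later increments $\Delta W$ are independent of this value, and their sums converge to $W$ by the functional central limit theorem. Gronwall's inequality, applied to (24) and (25) up to exit from a large ball, gives convergence to (6). ∎

*Analysis (urns)* – We now prove Theorem 3, writing $\phi$ for $\phi^*$. Differentiating (1), and using $2\beta(u^*_i-\phi\cdot u^*)=e_i$, we find

$$x\cdot Jx=2\beta\sum_i\phi_i(x_i-\phi\cdot x)^2,\qquad x\cdot Hx=2\beta\sum_i\phi_ie_i(x_i-\phi\cdot x)^2.\tag{28}$$

By (3), $JDv=-Av$ with $A=-(1+\mathrm i\Omega)/(1-p_c+p_c\hat K_c)$. Hence $\mathcal J>0$, and (4) becomes

$$Q=\frac2{p_c}\Big(\frac1{1+\Omega^2}+\operatorname{Re}\frac1A\Big)\mathcal J+\big(1-|\hat K_c|^2\big)\mathcal H.\tag{29}$$

In (a) we have $\operatorname{Re}(1/A)=-\operatorname{Re}\big((D\bar v)^{\mathsf T}v\big)/\mathcal J\ge0$. Also $|\hat K_c|\le1$, and $\mathcal H\ge\mathcal J\min_ie_i$ by (28), where $\min_ie_i\le0$. This gives the claim about $Q$.

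For diagonal $\Sigma$, equation (28) and $\sum_i\phi_ie_i=0$ give

$$b=-\beta\sum_i\phi_ie_i\,\Sigma_{ii}(1-2\phi_i).$$

The sum is a covariance under $\phi$, and $e_i$ increases with $u^*_i$. So $b>0$ whenever $\phi$ is not uniform and $\Sigma_{ii}(1-2\phi_i)$ is a strictly decreasing function of $u_i^*$. This completes (a).

In the urn game, $\phi$ is the maximizer of the strictly concave function $\sum_i(\beta\omega_i-\phi_i)\ln\phi_i$, and it is not uniform. We have $\Sigma_{ii}=u_i^{*2}/3$, and $\phi_i=\varphi(u_i^*)$ with $\varphi(x)\propto e^{2\beta x}$. The derivative of $x^2(1-2\varphi)$ is $2x(1-2\varphi-2\beta x\varphi)$. The function $2\beta x\varphi$ is increasing and equals $\beta\omega_i$ at $u_i^*$. If $\beta\min_i\omega_i\ge1$, the derivative is therefore negative for $x\ge\min_iu_i^*$, and $b>0$.

For two urns, (28) reduces to

$$H=-(\phi_1-\phi_2)\ln(\phi_1/\phi_2)\,J,\tag{30}$$

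so $b>0$ for every $\beta$.

Since $D$ is diagonal and negative definite, $-JD$ is self adjoint and positive on $\mathbb T$ for the inner product $-x\cdot Dx'$. The determinant of (3) thus factorizes over positive eigenvalues $A$. Put $\mathsf A=T(1+A)$ and $\mathsf B=ATp<\mathsf A$. In the variable $x=\lambda T$, the zeros of one factor are the nonzero roots of

$$x^2+(\mathsf A-\mathsf B)x+\mathsf B(1-e^{-x})=0.\tag{31}$$

At $p=0$ the only zero is $-\mathsf A$. Zeros in the right half plane are bounded, so stability can be lost only at some $x=\mathrm i\vartheta$ with $\vartheta>0$. There

$$\vartheta^2=\mathsf B(1-\cos\vartheta),\qquad(\mathsf A-\mathsf B)\vartheta=-\mathsf B\sin\vartheta.$$

These equations are equivalent to (7). They force $\sin\vartheta<0$, and hence $\mathsf A>\pi^2/2$. They also imply

$$\vartheta^2=2\mathsf B-(\mathsf A-\mathsf B)^2.\tag{32}$$

The right side increases with $\mathsf B<\mathsf A$, so the first crossing has the smallest admissible $\vartheta$. This is the unique solution in $(\pi,2\pi)$, where the left side of the first equation in (7) increases from $\pi^2/2$ to infinity.

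At a root, the $x$-derivative of (31) equals $x^2+(2+\mathsf A-\mathsf B)x+\mathsf A$. This is nonzero at $\mathrm i\vartheta$, so the root is simple, and

$$\frac{dx}{d\mathsf B}=\frac{x(x+\mathsf A)}{\mathsf B\,[x^2+(2+\mathsf A-\mathsf B)x+\mathsf A]}.$$

At $x=\mathrm i\vartheta$ the real part has the sign of $\vartheta^2+\mathsf A(1+\mathsf A-\mathsf B)>0$. This proves (b).

At the crossing $|\hat K_c|^2=2(1-\cos\vartheta)/\vartheta^2=2/\mathsf B$, so (29) and (30) give (8).

Take $(\omega_1,\omega_2)=(2,1)$, $T=1$ and $\beta=4$. The equilibrium solves $\operatorname{artanh}(2\phi_1-1)=4/\phi_1-2/(1-\phi_1)$, and comparing the two sides gives $0.654<\phi_1<0.655$. Hence $A=2\beta(\phi_2u_1^*+\phi_1u_2^*)$ lies between $11.5$ and $12.3$. Equation (7) then gives $4<\vartheta<4.2$ and $p_c<0.93$. The left side of (8) exceeds $0.13$ and the right side is below $0.1$, so $Q>0$.

Finally let $\beta\to\infty$ with $T$ and $\omega=\omega_1/\omega_2$ fixed. Then $\phi_1/\phi_2\to\omega$, $A\to\infty$, $\vartheta\to2\pi$ and $p(A)\to1$. By (32), $\mathsf A-\mathsf B\to\infty$, so eventually $\mathsf B<AT$, which means $p(A)<1$. Moreover

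$$\frac Q{2\mathcal J}\longrightarrow\frac{T^2}{T^2+4\pi^2}-\frac{\omega-1}{2(\omega+1)}\ln\omega.$$

For $\omega=2$ and $T=1$ this limit is negative, which proves (c). ∎

*Conclusion* – Under the scaling (2) and hypothesis (H), the payoff advantage of long memory near the bifurcation is $b/\tau-Q|z|^2$ to leading order. When both coefficients are positive, selection adjusts the damping until the two terms balance on average. The amplitude this requires is much larger than the noise can sustain in a well damped system, so the damping must almost vanish. This is why the population becomes critical. The first term of $Q$ in (4) is the benefit of reacting quickly, which was identified in [4] and is positive in every stable game. The second arises because a fluctuating estimate shifts an agent's average choice, and it can reverse the outcome.

Several cases remain open. For $\tau\lesssim\epsilon^{-1/2}$, a range which includes the values $\tau=10$ and $\epsilon=10^{-3}$ simulated in [4], cubic terms are no longer negligible beside the damping. We expect the direction of the bifurcation to matter there. We have not described what follows the exit in Theorem 1(iii), nor treated initial states far from equilibrium. Agents with private samples, as in [5], would also need a separate analysis.
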